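\documentclass{amsart}
\usepackage{amssymb}
\usepackage{mathrsfs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E\,}
\newcommand{\g}{\gamma}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\Lip}{{\rm Lip}}
\newcommand{\Lipo}{{\rm Lip}_0(X,Y)}
\newcommand{\Sch}{\mathscr S}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Lipschitz functions on finite-dimensional random sums]
{Lipschitz functions on finite-dimensional random sums and the
vector-valued Sobolev inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Lipschitz functions, Gaussian sums, type and cotype, Sobolev
inequality, $R$-boundedness, optimal transport}

\subjclass[2020]{Primary: 46B09, Secondary: 46E35, 46E40, 47B10}


\begin{abstract}
Van Neerven and Veraar proved that if the Lipschitz functions from an
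infinite-dimensional Banach space $X$ into a Banach space $Y$ act boundedly on
Gaussian sums after a rescaling of the summands, then $Y$ has type $2$. We study
what remains of this theorem when $X$ has finite dimension $d$. Put
$p=2(d-1)/(d+1)$. For $d\ge 4$ we show that two conditions are equivalent:
\begin{enumerate}
\item The Lipschitz functions $f:X\to Y$ with $f(0)=0$ act boundedly on Gaussian
sums after rescaling.
\item The Sobolev inequality
$\|\phi\|_{\g(L^2(\R^{d-1}),Y)}\le K\|\nabla\phi\|_{L^p}$
holds for all $\phi\in C_c^1(\R^{d-1};Y)$.
\end{enumerate}
For all $d\ge1$ and $1\le r<\infty$, condition (1) holds for $L^r(0,1)$ and for the
Schatten class $\Sch^r$ exactly when $r\ge p$, the endpoint included. For $d\ge4$
it fails for the Lorentz space $L^{p,2}(0,1)$, which has the same type and cotype as
$L^p(0,1)$. In these dimensions no criterion in terms of type and cotype is
therefore possible.
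\end{abstract}

\maketitle

All Banach spaces below are regarded as real, and $\g_1,\g_2,\dots$ are independent
standard Gaussian variables. We write $\Lipo$ for the space of Lipschitz maps
$f:X\to Y$ which vanish at the origin, and $\|f\|_\Lip$ for the Lipschitz constant.
Call the pair $(X,Y)$ \emph{admissible} if there is a constant $K$ with the following
property: to any $x_1,\dots,x_n\in X$ one can assign numbers $a_1,\dots,a_n>0$ so that
\begin{equation}\label{act}
\Bigl(\E\Big\|\sum_{j=1}^n \g_j a_j^{-1} f(a_j x_j)\Big\|^2\Bigr)^{\frac12}
\le K\|f\|_\Lip\Bigl(\E\Big\|\sum_{j=1}^n \g_j x_j\Big\|^2\Bigr)^{\frac12}
\end{equation}
for every $f\in\Lipo$. Van Neerven and Veraar \cite[Theorem 1]{NV} showed that if
$\dim X=\infty$ and $Y\ne\{0\}$, then $(X,Y)$ is admissible precisely when $X$ has
cotype $2$ and $Y$ has type $2$. The assumption on the dimension enters their proof
through Dvoretzky's theorem. We show that it cannot be dropped, and our main result
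identifies the condition which then takes the place of type $2$.

For $\phi\in L^2(\R^m;Y)$ and $h\in L^2(\R^m)$ put $u_\phi h:=\int h(t)\phi(t)\,dt$, and let
\[
\|\phi\|_\g:=\sup\Bigl(\E\Big\|\sum_j\g_j\,u_\phi h_j\Big\|^2\Bigr)^{\frac12}\in[0,\infty],
\]
where $(h_j)$ runs through the finite orthonormal systems of $L^2(\R^m)$. When
$u_\phi$ is $\g$-radonifying, this is its norm in $\g(L^2(\R^m),Y)$. We also put
$\|\nabla\phi(t)\|:=\sum_{i=1}^m\|\partial_i\phi(t)\|$.

\begin{theorem}\label{thm:main}
Suppose that $X$ has dimension $3\le d<\infty$ and that $Y$ is an arbitrary Banach
space. Put
\[
m:=d-1,\qquad p:=\frac{2(d-1)}{d+1},\qquad\text{so that}\quad \frac1p=\frac12+\frac1m .
\]
Then the following three conditions are equivalent:
\begin{enumerate}
\item[(i)] The pair $(X,Y)$ is admissible.
\item[(ii)] For some $K$, the estimate \eqref{act} holds with $a_1=\dots=a_n=1$ for every
positively homogeneous $f\in\Lipo$ and every finite sequence in $X$.
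\item[(iii)] For some $K$, every $\phi\in C_c^1((0,1)^m;Y)$ satisfies
$\|\phi\|_\g\le K\sup_t\|\nabla\phi(t)\|$.
\end{enumerate}
They imply that $Y$ has type $p$ and finite cotype, and they follow from
\begin{enumerate}
\item[(iv)] For some $K$, every $\phi\in C_c^1(\R^m;Y)$ satisfies
\[
\|\phi\|_\g\le K\Bigl(\int_{\R^m}\|\nabla\phi(t)\|^p\,dt\Bigr)^{\frac1p}.
\]
\end{enumerate}
If $d\ge4$, all four conditions are equivalent.
\end{theorem}

For $Y=\R$, condition (iv) is Sobolev's inequality
$\|\phi\|_2\le K\|\nabla\phi\|_p$. If the numbers $a_j$ may also depend on $f$, as in
\cite[Theorem 2]{NV}, one obtains a condition lying between (i) and (ii), which is
therefore equivalent to both.

Conditions (i) and (ii) involve arbitrary configurations of points, whereas (iii) and
(iv) involve only Lebesgue measure. The link is the following lemma. It says that any
finite set of points in the cube $I:=[0,1]^m$ can be inflated to sets of prescribed
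volumes, inside a fixed larger cube, without decreasing any distance. We use $|\cdot|$
for the Euclidean norm and for Lebesgue measure.

\begin{lemma}
Let $t_1,\dots,t_n\in I$ be distinct and let $w_1,\dots,w_n>0$ have sum $1$. There are a
$1$-Lipschitz map $\pi:\R^m\to I$ and disjoint Borel sets $E_1,\dots,E_n\subseteq[0,2]^m$
such that $|E_j|=w_j$ and $\pi\equiv t_j$ on $E_j$.
\end{lemma}

\begin{proof}
We combine two classical devices, the variational construction of an optimal transport
onto a finite set \cite{AHA} and Minty's parametrization of a monotone map \cite{Mi}.
For $b\in\R^n$ let
\[
G(b):=\int_I\max_j\big(\langle s,t_j\rangle+b_j\big)\,ds-\sum_j w_jb_j .
\]
The continuous function $G$ is unchanged when the same number is added to all $b_j$, and
$G(b)\ge\sum_jw_j|b_j|$ when $\max_jb_j=0$. Hence $G$ has a minimum point $b$. Let $P_j$
be the set of $s\in I$ at which $j$ is the only maximizing index. As the $t_j$ are distinct,
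these sets cover $I$ up to finitely many hyperplanes. Dominated convergence gives
$0=\partial_jG(b)=|P_j|-w_j$.

Let $s\in P_j$ and $s'\in P_k$. Adding the two defining inequalities, we find that
$\langle s-s',t_j-t_k\rangle\ge0$, and therefore
\[
|(s+t_j)-(s'+t_k)|\ge|t_j-t_k|.
\]
Thus the sets $E_j:=P_j+t_j$ are disjoint, and the map which equals $t_j$ on $E_j$ is
$1$-Lipschitz on their union. Extend it to $\R^m$ by Kirszbraun's theorem and compose with
the nearest point projection onto $I$.
\end{proof}

We also need some standard estimates. For $S\subseteq Y$ let $R(S)\in[0,\infty]$ be the
least number such that
\[
\Bigl(\E\Big\|\sum_{j=1}^n\g_jc_jy_j\Big\|^2\Bigr)^{\frac12}
\le R(S)\Bigl(\sum_{j=1}^nc_j^2\Bigr)^{\frac12}
\qquad(n\ge1,\ y_j\in S,\ c_j\ge0).
\]
Then $R(\{y\})=\|y\|$, and both $R(S+S')$ and $R(S\cup S')$ are at most $R(S)+R(S')$. Since
sums of independent Gaussian variables are Gaussian, it is enough to consider distinct $y_j$.

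For orthonormal $h_j$ one has $\|\sum_jh_j\otimes y_j\|_\g^2=\E\|\sum_j\g_jy_j\|^2$. Moreover
$\|\cdot\|_\g$ is lower semicontinuous on $L^2(\R^m;Y)$, being a supremum of continuous
seminorms. If $\phi\in C_c(\R^m;Y)$ vanishes off $I$, approximation by simple functions on $I$
with values in $\phi(I)$ therefore gives
\begin{equation}\label{gR}
\|\phi\|_\g\le R(\phi(I)).
\end{equation}
Now suppose that $Y$ has Rademacher type $p$ with constant $T$. By randomization and
Minkowski's inequality, independent centred Gaussian vectors $G_k$ in $Y$ satisfy
\[
\Bigl(\E\Big\|\sum_kG_k\Big\|^2\Bigr)^{\frac p2}\le T^p\sum_k\big(\E\|G_k\|^2\big)^{\frac p2}.
\]
If $D_k$ are countably many disjoint bounded Borel sets and $\phi\in C_c(\R^m;Y)$ vanishes
almost everywhere off their union, the same approximation, carried out on each $D_k$, yields
\begin{equation}\label{pieces}
\|\phi\|_\g^p\le T^p\sum_k|D_k|^{\frac p2}R(\phi(D_k))^p.
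\end{equation}
Grouping terms and using H\"older's inequality with $\frac1p=\frac12+\frac1m$, we also get
\begin{equation}\label{union}
R\Big(\bigcup_iS_i\Big)\le T\Big(\sum_iR(S_i)^m\Big)^{\frac1m}.
\end{equation}
For these two estimates compare \cite[Lemma 2.2]{KNVW} and \cite{vG}. In what follows, $c$ and $C$
denote positive constants which depend only on $X$ and $Y$. For a cube $Q\subseteq\R^m$ we put
$\varphi_Q(t):=\dist(t,\R^m\setminus Q)$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Conditions (i) and (ii) are isomorphic invariants, so we may take for $X$ the Euclidean space
$\R^d$. Then $\E|\sum_j\g_jx_j|^2=\sum_j|x_j|^2$. It is clear that (i) implies (ii) and that
(iv) implies (iii). We compare all four conditions with the estimate
\begin{equation}\label{range}
R(\phi(I))\le C\|\phi\|_\Lip\quad\text{for all Lipschitz $\phi:I\to Y$ with $\phi(0)=0$.}
\end{equation}
By translation and dilation, \eqref{range} implies that a Lipschitz function $\phi$ on an
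$m$-dimensional cube $Q$ of side $l$ satisfies
\begin{equation}\label{scaled}
R(\phi(Q))\le\inf_{t\in Q}\|\phi(t)\|+Cl\,\|\phi\|_\Lip .
\end{equation}

(ii)$\Rightarrow$\eqref{range}: Let $\phi(0)=0$ and $\|\phi\|_\Lip\le1$. On the closed convex cone
$\Gamma:=\{(\tau t,\tau):t\in I,\ \tau\ge0\}$ define $f(\tau t,\tau):=\tau\phi(t)$. We have
\[
\|\tau\phi(t)-\tau'\phi(t')\|\le\tau|t-t'|+\sqrt m\,|\tau-\tau'|
\le|\tau t-\tau't'|+2\sqrt m\,|\tau-\tau'|.
\]
Composing with the nearest point projection onto $\Gamma$, we extend $f$ to a positively
homogeneous function on $\R^d$ with $\|f\|_\Lip\le1+2\sqrt m$. The vectors $x_j:=c_j(t_j,1)$,
where $t_j\in I$ and $c_j\ge0$, satisfy $f(x_j)=c_j\phi(t_j)$ and $|x_j|^2\le dc_j^2$.
Hence (ii) gives \eqref{range}.

\eqref{range}$\Rightarrow$(i): The boundary $B$ of $[-1,1]^d$ consists of $2d$ cubes of
dimension $m$. By \eqref{scaled}, $R(f(B))\le C\|f\|_\Lip$ for every $f\in\Lipo$. We may assume that
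the $x_j$ are nonzero, and we take $a_j:=\|x_j\|_\infty^{-1}$. Then $a_jx_j\in B$ and
$a_j^{-1}\le|x_j|$, so \eqref{act} follows.

\eqref{range}$\Rightarrow$(iii): This is a consequence of \eqref{gR}.

(iii)$\Rightarrow$\eqref{range}: By rescaling, mollification and lower semicontinuity, (iii)
implies that $\|\psi\|_\g\le C\|\psi\|_\Lip$ for all Lipschitz functions $\psi:\R^m\to Y$ supported in
$[-1,3]^m$. Fix a real Lipschitz function $\chi$ supported in this cube and equal to $1$ on
$[0,2]^m$.

Let $\phi$ be as in \eqref{range}, let $t_1,\dots,t_n\in I$ be distinct, and let $c_j>0$
satisfy $\sum_jc_j^2=1$. Apply the lemma with $w_j=c_j^2$ and put
$\psi:=\chi\cdot(\phi\circ\pi)$. Since $\|\phi(t)\|\le\sqrt m\,\|\phi\|_\Lip$ on $I$, we have
$\|\psi\|_\Lip\le C\|\phi\|_\Lip$. The functions $h_j:=c_j^{-1}\one_{E_j}$ are orthonormal and
$u_\psi h_j=c_j\phi(t_j)$. Consequently
\[
\Bigl(\E\Big\|\sum_{j=1}^n\g_jc_j\phi(t_j)\Big\|^2\Bigr)^{\frac12}\le\|\psi\|_\g\le C\|\phi\|_\Lip .
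\]
Thus (i), (ii), (iii) and \eqref{range} are equivalent. For the rest of the proof we assume that
they hold.

We show next that $Y$ has type $p$. Let $y_1,\dots,y_n$ be nonzero vectors with
$\sum_j\|y_j\|^p=1$, and choose integer powers $l_j$ of $2$ with $l_j\le\|y_j\|^{p/m}<2l_j$. Since
$\sum_jl_j^m\le1$, there are dyadic cubes $Q_j\subseteq I$ of side $l_j$ with disjoint interiors; it
suffices to place them in order of decreasing size. The function
$\phi:=\sum_j\varphi_{Q_j}\otimes y_j/\|y_j\|$ is $1$-Lipschitz and vanishes at $0$. If $t_j$ is the
centre of $Q_j$, then $y_j=c_j\phi(t_j)$ with
\[
c_j=2\|y_j\|/l_j\le4\|y_j\|^{1-\frac pm}=4\|y_j\|^{\frac p2}.
\]
So $\sum_jc_j^2\le16$, and \eqref{range} gives $\E\|\sum_j\g_jy_j\|^2\le C$. Gaussian type $p$ implies
Rademacher type $p$.

Suppose that $Y$ fails to have finite cotype. By the Maurey--Pisier theorem \cite{MP}, $Y$ contains
$2$-isomorphic copies of all the spaces $l_N^\infty$. Let $\mathscr H$ be the set of real
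$1$-Lipschitz functions on $[0,1]^2$ vanishing at $0$. We apply \eqref{range} to $N$-tuples from
$\mathscr H$, regarded as functions of the first two coordinates, and let $N\to\infty$. This gives
\[
\E\sup_{h\in\mathscr H}\Big|\sum_{j=1}^n\g_jh(t_j)\Big|\le C\sqrt n
\qquad(t_1,\dots,t_n\in[0,1]^2).
\]
For independent uniformly distributed points $U_j,V_j$ of the square, Kantorovich duality and
symmetrization then yield
\[
\E\min_\sigma\sum_{j=1}^n|U_j-V_{\sigma(j)}|
=\E\sup_{h\in\mathscr H}\sum_{j=1}^n\big(h(U_j)-h(V_j)\big)\le C\sqrt n,
\]
where $\sigma$ runs through the permutations. By the theorem of Ajtai, Koml\'os and Tusn\'ady
\cite{AKT}, the left-hand side is at least $c\sqrt{n\log n}$. This is a contradiction.

\eqref{range}$\Rightarrow$(iv) for $d\ge4$: We first claim that a Lipschitz function
$\psi:\R^m\to Y$ which vanishes off a bounded open set $O$ satisfies
\begin{equation}\label{support}
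R(\psi(O))\le C|O|^{\frac1m}\|\psi\|_\Lip .
\end{equation}
Indeed, $O$ is the disjoint union of the maximal half-open dyadic cubes $Q_i$ contained in it. The
parent of $Q_i$ contains a zero of $\psi$, so $R(\psi(Q_i))\le C|Q_i|^{1/m}\|\psi\|_\Lip$ by
\eqref{scaled}. As $Y$ has type $p$, the claim follows from \eqref{union}.

We now use Lipschitz truncation, in the spirit of Haj\l asz's proof of the scalar Sobolev
inequality \cite{Ha}. Let $\phi\in C_c^1(\R^m;Y)$ be nonzero and let $g$ be the Hardy--Littlewood
maximal function of $\|\nabla\phi\|$. It is strictly positive and lower semicontinuous, and it
tends to $0$ at infinity. Since $d\ge4$ we have $p>1$, and hence
$\int g^p\le C\int\|\nabla\phi\|^p$. Furthermore
\begin{equation}\label{pointwise}
\|\phi(s)-\phi(t)\|\le C|s-t|\big(g(s)+g(t)\big)\qquad(s,t\in\R^m).
\end{equation}
For scalar functions this is classical (see \cite{Ha}), and the general case follows by composing
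with functionals of norm one.

Let $g^*$ be the decreasing rearrangement of $g$. For $k\in\mathbb Z$ put
$\lambda_k:=g^*(2^{-km})$ and $O_k:=\{g>\lambda_k\}$. These sets are bounded and open, they decrease
with $k$, and
\[
|O_k|\le2^{-km},\qquad\sum_k2^{-km}\lambda_k^p\le C\int g^p .
\]
Since $\lambda_k\to0$ as $k\to-\infty$, the support of $\phi$ lies in some $O_{k_0}$. Put
$\phi_{k_0}:=0$. A $Y$-valued Lipschitz function on a subset of $\R^m$ extends to $\R^m$ at the cost
of a factor depending only on $m$ \cite{JLS}. By \eqref{pointwise} we can therefore choose, for
$k>k_0$, functions $\phi_k:\R^m\to Y$ with $\phi_k=\phi$ off $O_k$ and
$\|\phi_k\|_\Lip\le C\lambda_k$.

The difference $\psi_l:=\phi_{l+1}-\phi_l$ vanishes off $O_l$, so \eqref{support} gives
$R(\psi_l(O_l))\le C2^{-l}\lambda_{l+1}$. On $D_k:=O_k\setminus O_{k+1}$ we have
$\phi=\phi_{k+1}=\sum_{l=k_0}^k\psi_l$. Using $1+\frac m2=\frac mp$, we obtain
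\[
|D_k|^{\frac12}R(\phi(D_k))\le C2^{-\frac{km}2}\sum_{l=k_0}^k2^{-l}\lambda_{l+1}
=C\sum_{l=k_0}^k2^{-\frac{(k-l)m}2}\,2^{-\frac{lm}p}\lambda_{l+1}.
\]
The sets $D_k$, $k\ge k_0$, cover $O_{k_0}$ up to a null set. By \eqref{pieces} and Young's
inequality for sequences,
\[
\|\phi\|_\g^p\le C\sum_l2^{-lm}\lambda_{l+1}^p\le C\int g^p\le C\int\|\nabla\phi\|^p .
\qedhere
\]
\end{proof}

Theorem \ref{thm:main} allows us to decide admissibility for the classical spaces. The outcome
shows that type $p$ is the best conclusion one can draw in dimension $d\ge3$. For instance,
$(\R^3,L^1(0,1))$ is admissible, although $L^1(0,1)$ has no nontrivial type, while
$(\R^3,c_0)$ and $(\R^4,L^1(0,1))$ are not.

\begin{theorem}\label{thm:Lr}
Suppose that $X$ has dimension $1\le d<\infty$. Let $1\le r<\infty$ and let $Y$ be $l^r$,
$L^r(0,1)$, or the Schatten class $\Sch^r$. Then the following conditions are equivalent:
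\begin{enumerate}
\item[(i)] The pair $(X,Y)$ is admissible.
\item[(ii)] $r\ge 2(d-1)/(d+1)$.
\end{enumerate}
Moreover, if $d\le2$, then $(X,Y)$ is admissible for every Banach space $Y$. If $d=3$ and $Y$ is a
Banach lattice, then $(X,Y)$ is admissible if and only if $Y$ has finite cotype.
\end{theorem}

\begin{proof}
We keep the notation $m$ and $p$. If $d\le2$, then (ii) is automatic. If $d\ge3$, the necessity
statements follow from Theorem \ref{thm:main}, because the three spaces contain $l^r$, which does not
have type $p$ when $r<p$. It remains to prove admissibility. For $d=1$ the set $B$ in the proof of
Theorem \ref{thm:main} has two points, and the choice of the $a_j$ made there works for every $Y$.
For $d\ge2$ we distinguish four cases.

\emph{Case 1: $Y$ has type $s$ for some $s\in[1,2]$ with $s>p$.} This covers every $Y$ when $d=2$,
and the three spaces when $r>p$. By H\"older's inequality, a set $S$ of $N$ vectors of norm at most
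$\delta$ satisfies $R(S)\le CN^{1/s-1/2}\delta$. Let $\phi:I\to Y$ be $1$-Lipschitz with $\phi(0)=0$,
and put $t^{(k)}:=2^{-k}\lfloor2^kt\rfloor$, rounding each coordinate. Then
\[
\phi(t)=\sum_{k\ge0}\big(\phi(t^{(k)})-\phi(t^{(k-1)})\big)\qquad(t\in I).
\]
The $k$th term takes at most $C2^{km}$ values, each of norm at most $C2^{-k}$. Hence
$R(\phi(I))\le C\sum_k2^{km(1/s-1/2)-k}$, and this series converges because $s>p$. So \eqref{range}
holds. The proof that \eqref{range} implies admissibility is valid for $d=2$ as well.

In the remaining cases $d\ge3$, and we verify condition (iv) of Theorem \ref{thm:main}. Mollifying and
replacing the convolution by Riemann sums, we may assume that
$\phi=\sum_{k=1}^N\varphi_k\otimes y_k$, with $\varphi_k\in C_c^\infty(\R^m)$ and with the $y_k$ in a given
dense subspace of $Y$.

\emph{Case 2: $Y$ is a $p$-convex Banach lattice with finite cotype.} This covers $l^p$ and
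$L^p(0,1)$, and all lattices with finite cotype when $d=3$. Sobolev embeddings for $p$-convex
lattices go back to Veraar \cite{Ve}; we include the short argument. We define lattice expressions in
$y_1,\dots,y_N$ by Krivine's calculus \cite[Section 1.d]{LT}. Under finite cotype, the
Khintchine--Maurey inequalities state that $(\E\|\sum_j\g_jz_j\|^2)^{1/2}$ is equivalent to
$\|(\sum_j|z_j|^2)^{1/2}\|$. Applying this after orthonormalizing the $\varphi_k$, then the scalar
Sobolev inequality, and finally $p$-convexity, we get
\[
\|\phi\|_\g\le C\Big\|\Big(\int|\phi|^2\Big)^{\frac12}\Big\|
\le C\sum_{i=1}^m\Big\|\Big(\int|\partial_i\phi|^p\Big)^{\frac1p}\Big\|
\le C\Big(\int\|\nabla\phi\|^p\Big)^{\frac1p}.
\]

\emph{Case 3: $Y=\Sch^1$ and $m=2$.} We may assume that $\phi$ takes values in the self-adjoint
matrices of some fixed size, and we adapt Gagliardo's proof of the scalar inequality. The matrices
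\[
A(s):=\int|\partial_2\phi(s,t)|\,dt,\qquad B(t):=\int|\partial_1\phi(s,t)|\,ds
\]
satisfy $\pm\phi(s,t)\le A(s)$ and $\pm\phi(s,t)\le B(t)$. Fix $\e>0$ and put
\[
D:=\int A+\int B+\e\one,\qquad\Phi(z):=\int_0^\infty e^{-\tau D}ze^{-\tau D}\,d\tau .
\]
The linear map $\Phi$ preserves positivity, $D\Phi(z)+\Phi(z)D=z$, and $\Phi(D)=\frac12\one$. Adding
the two inequalities $\tr\big((A\mp\phi)\Phi(B\pm\phi)\big)\ge0$, we see that the self-adjoint function
$g:=\Phi(\phi)$ satisfies
\[
2\tr\big(Dg(s,t)^2\big)=\tr\big(\phi(s,t)g(s,t)\big)\le\tr\big(A(s)\Phi(B(t))\big).
\]
Integration gives $2\iint\tr(Dg^2)\le\tr(D\Phi(D))=\frac12\tr D$. Now $\phi=Dg+gD$, and for
self-adjoint $z$ the Cauchy--Schwarz inequality gives
$\|Dz+zD\|_{\Sch^1}^2\le4\tr D\cdot\tr(Dz^2)$. We apply this to $z=\sum_j\g_ju_gh_j$ and use Bessel's
inequality to obtain
\[
\|\phi\|_\g^2\le4\tr D\iint\tr(Dg^2)\le(\tr D)^2 .
\]
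Letting $\e\to0$, we conclude that $\|\phi\|_\g\le\iint\|\nabla\phi\|$.

\emph{Case 4: $Y=\Sch^p$ and $m\ge3$.} Again all functions take values in matrices of a fixed size,
on which the constants will not depend. Let $q=2m/(m-2)$ be the exponent conjugate to $p$, and let
$(h_j)$ be a finite orthonormal system. Choose a random matrix $Z$ with $\E\|Z\|_{\Sch^q}^2=1$ which
norms $\sum_j\g_ju_\phi h_j$, and put $g:=\sum_jh_j\otimes\E(\g_jZ)$. We have to estimate
\[
\Bigl(\E\Big\|\sum_j\g_ju_\phi h_j\Big\|_{\Sch^p}^2\Bigr)^{\frac12}=\Big|\int\tr(g\phi)\Big|.
\]
By Bessel's inequality, $\int g^*g\le\E Z^*Z$ and $\int gg^*\le\E ZZ^*$. Both integrals therefore have
norm at most $1$ in $\Sch^{q/2}$.

Take a real radial Schwartz function $\eta$ whose Fourier transform is supported in an annulus and
satisfies $\sum_{k\in\mathbb Z}\widehat\eta(2^{-k}\xi)^3=1$ for $\xi\ne0$. The functions
$\theta^i:=\partial_i\Delta^{-1}\eta$ are real odd Schwartz functions. Put
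$\eta_k:=2^{km}\eta(2^k\cdot)$ and define $\theta^i_k$ in the same way. Then
$\eta_k=2^{-k}\sum_i\partial_i\theta_k^i$, so that
\[
\int\tr(g\phi)=-\sum_{i=1}^m\sum_{k\in\mathbb Z}\int\tr\big(b_k^i\,(\eta_k*\partial_i\phi)\big),
\qquad b_k^i:=2^{-k}\theta_k^i*g_k,\quad g_k:=\eta_k*g .
\]
Fix $i$, drop it from $b_k^i$ and $\theta^i_k$, and let $k$ range over a finite set. Inserting independent
random signs $\e_k$, we bound the sum over $k$ by
\[
\Big(\E\Big\|\sum_k\e_k\,\eta_k*\partial_i\phi\Big\|_{L^p(\Sch^p)}^p\Big)^{\frac1p}
\Big(\E\Big\|\sum_k\e_kb_k\Big\|_{L^q(\Sch^q)}^q\Big)^{\frac1q}.
\]
The first factor is at most $C\|\partial_i\phi\|_{L^p(\Sch^p)}$, because $\Sch^p$ is a UMD space and
Mikhlin's multiplier theorem holds in such spaces \cite[Chapter 5]{HNVW}. By Lust-Piquard's
noncommutative Khintchine inequality \cite{LP}, the square of the second factor is at most
\[
C\Big\|\sum_kb_k^*b_k\Big\|_{L^{q/2}(\Sch^{q/2})}+C\Big\|\sum_kb_kb_k^*\Big\|_{L^{q/2}(\Sch^{q/2})}.
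\]
By symmetry it suffices to bound the first of these norms by a constant.

The exponent conjugate to $q/2$ is $m/2$. Let $v\ge0$ be a matrix-valued function with
$\int\tr v^{m/2}\le1$, and put $V:=(\int v^{m/2})^{2/m}$, so that $\|V\|_{\Sch^{m/2}}\le1$. The
function $\kappa_k:=|\theta_k|/\|\theta_k\|_1$ is an even probability density bounded by $C2^{km}$.
Since $z\mapsto z^*z$ is operator convex and $z\mapsto z^{2/m}$ is operator concave and monotone,
\[
b_k^*b_k\le C2^{-2k}\kappa_k*(g_k^*g_k),\qquad
\kappa_k*v\le(\kappa_k*v^{\frac m2})^{\frac2m}\le C2^{2k}V .
\]
Combining these inequalities with Plancherel's theorem, we arrive at
\[
\int\tr\Big(v\sum_kb_k^*b_k\Big)\le C\tr\Big(V\sum_k\int g_k^*g_k\Big)
\le C\tr\Big(V\int g^*g\Big)\le C .
\]
Taking the supremum over $v$ finishes the proof.
\end{proof}

For $d\ge4$ we now know that type $p$ is necessary for admissibility and that any larger type is
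sufficient. In view of Theorem \ref{thm:Lr} and of the result of \cite{NV}, one might expect that type
$p$ is sufficient as well. The next theorem shows that it is not.

\begin{theorem}\label{thm:Lorentz}
Suppose that $X$ has dimension $4\le d<\infty$, put $p=2(d-1)/(d+1)$, and let $Y$ be the Lorentz space
$L^{p,q}(0,1)$ with $1\le q<\infty$. Then $(X,Y)$ is admissible if and only if $q=p$.
\end{theorem}

\begin{proof}
The case $q=p$ is contained in Theorem \ref{thm:Lr}. If $q<p$, then $Y$ does not have type $p$, since it
contains a copy of $l^q$. Let $q>p$. We show that \eqref{range} fails.

Fix $n\ge1$ and let $Q$ run through the dyadic subcubes of $I$ of side $2^{-k}$, $1\le k\le n$. Partition
$(0,1)$ into sets $A_Q$ of measure $|Q|/n$, and define
\[
y_Q:=|A_Q|^{-\frac1p}\one_{A_Q},\qquad\phi:=\sum_Q\varphi_Q\otimes y_Q .
\]
Let $s$ and $t$ belong to one cube $Q_n$ of side $2^{-n}$, with ancestors
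$Q_1\supset\dots\supset Q_{n-1}$. Pointwise on $(0,1)$ we have $|\phi(s)-\phi(t)|\le|s-t|\,y$, where
$y:=\sum_{k=1}^ny_{Q_k}$. With $\alpha_k:=2^{-km}/n$, the nonzero values of $y$ are the numbers
$\alpha_k^{-1/p}$, and $|\{y\ge\alpha_k^{-1/p}\}|\le2\alpha_k$. Hence
\[
\|y\|_Y^q\le C\int_0^\infty\tau^{q-1}|\{y>\tau\}|^{\frac qp}\,d\tau
\le C\sum_{k=1}^n(2\alpha_k)^{\frac qp}\int_0^{\alpha_k^{-1/p}}\tau^{q-1}\,d\tau\le Cn .
\]
Subdividing line segments, we conclude that $\|\phi\|_\Lip\le Cn^{1/q}$.

On the other hand, $\|\varphi_Q\|_2=|Q|^{1/p}\|\varphi_I\|_2$ by scaling. On each $A_Q$, and hence on all of
$(0,1)$, the function $(\int|\phi(t)|^2\,dt)^{1/2}$ therefore equals $n^{1/p}\|\varphi_I\|_2$. In any
Banach lattice, Jensen's inequality gives
\begin{equation}\label{jensen}
\E\Big\|\sum_j\g_jz_j\Big\|\ge\sqrt{2/\pi}\,\Big\|\Big(\sum_j|z_j|^2\Big)^{\frac12}\Big\| .
\end{equation}
Orthonormalizing the $\varphi_Q$ and using \eqref{gR}, we obtain $R(\phi(I))\ge\|\phi\|_\g\ge cn^{1/p}$.
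Since $q>p$, this is incompatible with \eqref{range} for large $n$.
\end{proof}

For $1<p<2$, the spaces $L^p(0,1)$ and $L^{p,2}(0,1)$ both have cotype $2$, type $p$, and no larger type
\cite{Cr}. With $X$ and $p$ as in Theorem \ref{thm:Lorentz}, only the first forms an admissible pair with $X$.
So in no finite dimension $d\ge4$ can admissibility be characterized by type and cotype.

\medskip
The closest earlier results concern Besov spaces. Let $\frac1p=\frac12+\frac1m$ with $m\ge2$. Kalton, van
Neerven, Veraar and Weis \cite[Theorem 1.1]{KNVW} proved that $Y$ has type $p$ if and only if
$B^1_{p,p}(\R^m;Y)$ embeds into $\g(L^2(\R^m),Y)$. They also deduced type from embeddings of H\"older spaces
on an interval \cite[Theorem 3.5]{KNVW}; our derivation of type $p$ is a result of the same kind. Hyt\"onen
and Veraar \cite[Theorem 5.1]{HV} proved a theorem on $R$-boundedness which, for $Y$ of type $p$, gives
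$R(\phi(\R^m))<\infty$ for all $\phi\in B^1_{m,1}(\R^m;Y)$. Used with a larger type exponent, their theorem
contains Case 1 above. However, a compactly supported Lipschitz function need not belong to either of these
Besov spaces, so these results do not decide the critical case. The characterization in Theorem
\ref{thm:main}, the endpoint in Theorem \ref{thm:Lr} and Theorem \ref{thm:Lorentz} deal with exactly this case.

In the plane there are two further precedents. Sobolev's inequality was applied to $L^1$-valued Lipschitz maps on
a uniformly weighted grid by Naor and Schechtman \cite{NS}, following Kislyakov. The passage from Lebesgue measure
to arbitrary weights in (iii)$\Rightarrow$\eqref{range} is analogous to Talagrand's extension \cite{Ta} of the
upper bound of \cite{AKT} to arbitrary measures on the square. The lemma makes such a passage possible for every
$m$ and for each target space separately.

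\medskip
We finish with a geometric application whose statement involves no random sums. By an \emph{ellipsoid} in $Y$ we
mean the image of the unit ball of a Hilbert space under a bounded operator into $Y$.

\begin{theorem}\label{thm:ellipsoid}
For $m\ge2$ and $1\le r<2$ the following conditions are equivalent:
\begin{enumerate}
\item[(i)] Every Lipschitz image of $[0,1]^m$ in $L^r(0,1)$ is contained in an ellipsoid.
\item[(ii)] $r\ge2m/(m+2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:Lr} and the proof of Theorem \ref{thm:main}, condition (ii) is equivalent to \eqref{range} for
$Y=L^r(0,1)$.

(i)$\Rightarrow$(ii): If $S$ lies in the ellipsoid defined by an operator $u$, then $R(S)\le\|u\|$. Hence
$\phi\mapsto R(\phi(I))$ is finite on the Banach space of Lipschitz functions $\phi:I\to Y$ with $\phi(0)=0$. It is a
supremum of continuous seminorms, so the uniform boundedness principle gives \eqref{range}.

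(ii)$\Rightarrow$(i): Let $S$ be a Lipschitz image of $I$. By \eqref{scaled} and \eqref{jensen} there is an
$M<\infty$ such that
\[
\Big\|\Big(\sum_j|c_jy_j|^2\Big)^{\frac12}\Big\|_r\le M\Big(\sum_jc_j^2\Big)^{\frac12}
\qquad(y_j\in S,\ c_j\in\R).
\]
By Maurey's factorization theorem \cite{Ma}, for any set $S$ with this property there is a strictly positive
$w\in L^s(0,1)$, where $\frac1s=\frac1r-\frac12$, such that $\|y/w\|_2\le1$ for all $y\in S$. Multiplication by $w$ maps
$L^2(0,1)$ boundedly into $L^r(0,1)$ and provides the required ellipsoid.
\end{proof}

In particular, every Lipschitz image of a square in $L^1(0,1)$ lies in an ellipsoid, but some Lipschitz image of a
three-dimensional cube does not.

One implication is left open. For $d=3$ we do not know whether conditions (i)--(iii) of Theorem \ref{thm:main} imply (iv)
for every Banach space $Y$; our proof uses the maximal theorem in $L^p$, which fails for $p=1$. For Banach lattices the
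implication does hold, by the finite cotype assertion of Theorem \ref{thm:main} and Case 2 above.

\end{document}
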